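\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Snp}{\mathbb{S}^{n}_{+}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\newcommand{\ball}{\mathcal{B}_\phi}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}

\title{Spectral-gauge separation by induction on rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
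\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sasaki, Demassey, and Sessa that identifies the most violated semidefinite cut under any symmetric gauge normalization. The original proof quotes von Neumann's trace inequality. We replace that inequality by an induction on rank whose step is a single chain of inequalities. The only matrix facts used are the spectral theorem and the nonnegativity of the inner product of two positive semidefinite matrices, that is, the validity of the cuts themselves. The rank-limited oracle and the convergence of Kelley's method follow in a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\Sn$ be the space of real symmetric matrices of order $n$, with inner product $\ip{A}{B}=\tr(AB)$, and let $\Snp$ be its cone of positive semidefinite (PSD) matrices. Given $C\in\Sn$ and a polyhedron $\Plin\subseteq\Sn$, we study cutting planes for the semidefinite program
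\begin{equation}\label{eq:sdp}
\min\bigl\{\ip{C}{X}:\ X\in\mathcal F\bigr\},\qquad \mathcal F:=\Plin\cap\Snp .
\end{equation}
Kelley's method~\cite{kelley} drops the conic constraint and restores it gradually through cuts $\ip{S}{\cdot}\ge0$ with $S\in\Snp$. Which cut is the most violated depends on how $S$ is normalized. A bound on the trace gives the eigenvalue cuts of Ramana~\cite{ramana}, and a bound on the largest eigenvalue gives the nuclear cuts of Bertsimas and Cory-Wright~\cite{bcw}.

Sasaki, Demassey, and Sessa~\cite{sds} allow a bound on any symmetric gauge of the eigenvalues of $S$. Their main theorem~\cite[Thm.~3.3]{sds} solves the resulting separation problem in closed form. To show that no cut does better than theirs, they first discard the positive part of the iterate, which is elementary, and then quote von Neumann's trace inequality~\cite{vn}. The difficulty lies in this second step. The general reductions for optimization over spectral sets do not remove it, since they take the trace inequality as an axiom~\cite{gowda}.

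\paragraph{Our contributions}
We show that the elementary first step is enough to carry out the second. Given two PSD matrices, we shift the one of larger rank by its smallest positive eigenvalue and keep the positive part. The rank drops, and the shift is accounted for exactly by the trace of the other matrix. This proves the separation theorem at full strength with no appeal to doubly stochastic matrices, majorization, variational principles for eigenvalues, summation by parts, or the theory of unitarily invariant norms.

The statements below are known, and our contribution is this induction, of which we know no earlier occurrence. The device of shifting by an eigenvalue and taking a positive part is borrowed: it is the splitting that Li and Mathias~\cite{lm} use to prove Lidskii's theorem, and it also underlies the dual description of sums of largest eigenvalues~\cite{ow}. The closest earlier proof of the trace inequality is the one by layer decomposition, as presented by Bourin and Zhang~\cite{bz}.

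\paragraph{Organization of the paper}
Section~\ref{sec:notation} sets the notation and verifies the elementary facts we need. Section~\ref{sec:cuts} proves the separation theorem and compares the proof with earlier ones. Sections~\ref{sec:rank} and~\ref{sec:algorithm} draw the consequences for rank-limited cuts and for Kelley's method.

\section{Notation and preliminaries}\label{sec:notation}
We write $t_+=\max\{t,0\}$, apply this and $|\cdot|$ to vectors entrywise, and let $\supp(z)=\{i:z_i\ne0\}$. As in~\cite{sds}, the vector $\lambda(X)$ lists the eigenvalues of $X\in\Sn$ in nondecreasing order. The \emph{negative spectrum} $\lambda_-(X):=(-\lambda(X))_+$ is therefore nonincreasing. If $X=Q\diag(\lambda(X))Q^\top$ with $Q$ orthogonal, we put $X_+:=Q\diag(\lambda(X)_+)Q^\top$. Both $X_+$ and $X_+-X$ are PSD, and the eigenvalues of $(-X)_+$ are the entries of $\lambda_-(X)$.

If $A,B\in\Snp$ and $q_1,\dots,q_n$ is an orthonormal eigenbasis of $A$, then
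\begin{equation}\label{eq:valid}
\ip{A}{B}=\sum_{i}\lambda_i(A)\,q_i^\top Bq_i\ge0 .
\end{equation}
Taking $A=M_+-M$ gives
\begin{equation}\label{eq:pos}
\ip{M}{B}\le\ip{M_+}{B}\qquad\forall M\in\Sn,\ \forall B\in\Snp .
\end{equation}

\begin{definition}[Symmetric gauge and dual norm]
A \emph{symmetric gauge} is a norm $\phi$ on $\R^n$ that is unchanged by permuting coordinates and by changing their signs. Its \emph{dual norm} is
\[
\phi^\circ(y):=\max\{y^\top z:\ \phi(z)\le1\}.
\]
\end{definition}

For every $y\in\R^n_+$ there is a vector $z^\star$ with
\begin{equation}\label{eq:z}
z^\star\ge0,\qquad \supp(z^\star)\subseteq\supp(y),\qquad \phi(z^\star)\le1,\qquad y^\top z^\star=\phi^\circ(y).
\end{equation}
Indeed, if $z$ attains the maximum defining $\phi^\circ(y)$, then so do $|z|$ and the vector obtained from $|z|$ by changing the signs outside $\supp(y)$. The average of these two vectors satisfies~\eqref{eq:z}.

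\section{Spectral-gauge cuts}\label{sec:cuts}
We now state the separation problem of~\cite{sds} and solve it using only \eqref{eq:valid}--\eqref{eq:z}.

\begin{definition}[Separation problem {\cite[Def.~3.1]{sds}}]
For a symmetric gauge $\phi$ and $X\in\Sn$, let
\begin{equation}\label{eq:g}
g_\phi(X):=\inf_{S\in\Snp\cap\ball}\ip{S}{X},
\qquad \ball:=\{S\in\Sn:\ \phi(\lambda(S))\le1\}.
\end{equation}
A matrix attaining the infimum is an \emph{optimal separator}.
\end{definition}

\subsection{Explicit optimal separator}
The lemma below is the PSD case of von Neumann's inequality. Its proof is the new step.

\begin{lemma}[Trace bound]\label{lem:trace}
Let $A,B\in\Snp$ have eigenvalues $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$. Then $\ip{A}{B}\le a^\top b$.
\end{lemma}

\begin{proof}
We use induction on $\rank A+\rank B$. By symmetry, assume $r:=\rank A\ge\rank B$. The case $r=0$ is trivial. Otherwise, the PSD matrix $(A-a_rI)_+$ has eigenvalues $(a_i-a_r)_+$, so its rank is less than $r$. By~\eqref{eq:pos} with $M=A-a_rI$, and then by the induction hypothesis,
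\[
\ip{A}{B}\ \le\ \ip{(A-a_rI)_+}{B}+a_r\tr B\ \le\ \sum_{i=1}^n\bigl((a_i-a_r)_++a_r\bigr)\,b_i\ =\ a^\top b .
\]
The equality holds because $a_i\ge a_r$ for $i\le r$ and $b_i=0$ for $i>r$.
\end{proof}

\begin{theorem}[Optimal separator {\cite[Thm.~3.3]{sds}}]\label{thm:main}
Let $\phi$ be a symmetric gauge on $\R^n$, and let $X=Q\diag(\lambda(X))Q^\top\in\Sn$ with $Q$ orthogonal. Then
\[
g_\phi(X)=-\phi^\circ(\lambda_-(X)),
\]
and this value is attained at $S^\star=Q\diag(z^\star)Q^\top$ for a vector
\[
z^\star\in\argmax\{\lambda_-(X)^\top z:\ z\in\R^n_+,\ \phi(z)\le1\}
\quad\text{with}\quad \supp(z^\star)\subseteq\supp(\lambda_-(X)).
\]
If $X\in\Snp$, then $g_\phi(X)=0$. Otherwise $g_\phi(X)<0$, and the cut $\ip{S^\star}{\cdot}\ge0$ separates $X$ from $\Snp$.
\end{theorem}

\begin{proof}
Put $y:=\lambda_-(X)$.

$(\ge)$: Let $S\in\Snp\cap\ball$ have eigenvalues $s_1\ge\dots\ge s_n$. By~\eqref{eq:pos}, Lemma~\ref{lem:trace}, and $\phi(s)\le1$,
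\begin{equation}\label{eq:chain}
-\ip{S}{X}\ \le\ \ip{(-X)_+}{S}\ \le\ y^\top s\ \le\ \phi^\circ(y).
\end{equation}

$(\le)$: Take any $z^\star$ satisfying~\eqref{eq:z}. Its entries are the eigenvalues of $S^\star$, so $S^\star\in\Snp\cap\ball$. Since $\lambda(X)$ and $-y$ agree on $\supp(z^\star)$,
\[
\ip{S^\star}{X}=\lambda(X)^\top z^\star=-y^\top z^\star=-\phi^\circ(y).
\]

Finally, if $X\in\Snp$, then $y=0$ and $g_\phi(X)=0$. Otherwise $y_1>0$, and testing the dual norm at $e_1/\phi(e_1)$, where $e_1=(1,0,\dots,0)^\top$, gives $\phi^\circ(y)\ge y_1/\phi(e_1)>0$. The cut is then violated at $X$, while it holds on $\Snp$ by~\eqref{eq:valid}.
\end{proof}

This completes the proof of the main theorem. The two-sided layout and the evaluation of $\ip{S^\star}{X}$ follow~\cite{sds}. We never needed to know that $\phi\circ\lambda$ is a norm, or that $\ball$ is convex or compact.

\subsection{Comparison with earlier proofs}
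The trace bound cannot be bypassed, because Theorem~\ref{thm:main} contains it.

\begin{remark}[The theorem implies the trace bound]
Let $A,B\ne0$ be as in Lemma~\ref{lem:trace}, and define $\phi(z):=\max_\pi\sum_i b_i|z_{\pi(i)}|$, where $\pi$ runs over all permutations. This is a symmetric gauge with $\phi^\circ(b)\le1$, and $\phi(a)=a^\top b$ by the rearrangement inequality for real numbers. Theorem~\ref{thm:main} for $X=-B$, tested at $S=A/\phi(a)$, gives $\ip{A}{B}\le a^\top b$.
\end{remark}

Complete proofs of the theorem should thus be compared by what they spend on this bound. The routes known to us are the following.
\begin{enumerate}
\item Write $\ip{A}{B}=a^\top Db$ with $D$ doubly stochastic, and maximize over all such $D$. This takes Birkhoff's theorem or a separate rearrangement lemma~\cite{hj,mirsky}.
\item Prove Fan's maximum principle for sums of eigenvalues~\cite{fan}, and then sum by parts.
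\item Maximize over an orthogonal orbit, differentiate to show that a maximizer commutes with the other matrix, and diagonalize the two simultaneously; see~\cite{lewis,rss}.
\item Reduce to extreme cases by convexity~\cite{grigorieff}, for instance by describing the extreme points of weighted Ky Fan balls~\cite[Sec.~4.1]{leka}.
\item Decompose both matrices into layers; see~\cite[Cor.~3.8 and Lem.~3.9]{bz}.
\end{enumerate}

The last route is the most elementary. In its most direct form, one sets $a_{n+1}=b_{n+1}=0$ and builds two chains of spectral projectors $P_k$ and $R_l$, of ranks $k$ and $l$, such that
\[
A=\sum_k(a_k-a_{k+1})P_k,\qquad B=\sum_l(b_l-b_{l+1})R_l .
\]
One then proves $\ip{P_k}{R_l}\le\min\{k,l\}$ for every pair $(k,l)$ and identifies the resulting double sum with $a^\top b$.

When unrolled, our induction removes the same layers. The saving comes from the order of removal. A layer is always taken from the matrix of larger rank, so it can be enlarged to a multiple of the identity without weakening the final bound. Its inner product with the whole of the other matrix is then a multiple of the trace. The projector expansions, the pairwise estimate, and the double sum all disappear. What remains is~\eqref{eq:pos}, which the proof of the theorem needs in any case.

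\section{Separators with rank limit}\label{sec:rank}
In~\cite[Sec.~4.3]{sds}, low-rank cuts are obtained by convexifying the sparse vectors of the unit ball, proving that this defines a new gauge, and computing its dual. The same value and separator can be read directly from~\eqref{eq:chain}.

\begin{corollary}[Rank-limited oracle]
In the setting of Theorem~\ref{thm:main}, let $1\le k\le n$, $y=\lambda_-(X)$, and $y^{[k]}=(y_1,\dots,y_k,0,\dots,0)^\top$. Then
\[
\min\{\ip{S}{X}:\ S\in\Snp\cap\ball,\ \rank S\le k\}=-\phi^\circ(y^{[k]}).
\]
The minimum is attained at $Q\diag(z^\star)Q^\top$ whenever $z^\star$ satisfies~\eqref{eq:z} for $y^{[k]}$.
\end{corollary}

\begin{proof}
If $\rank S\le k$, then $y^\top s=(y^{[k]})^\top s\le\phi^\circ(y^{[k]})$ in~\eqref{eq:chain}. The stated matrix is feasible because $z^\star$ has at most $k$ nonzero entries, and its value is $\lambda(X)^\top z^\star=-(y^{[k]})^\top z^\star=-\phi^\circ(y^{[k]})$.
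\end{proof}

\section{Cutting-plane algorithm}\label{sec:algorithm}
For completeness, we check that the convergence results of~\cite[Sec.~5]{sds} need no further matrix inequality. The arguments are those of~\cite{kelley,bcw,sds}, and we claim no novelty for them.

Assume $\mathcal F\ne\emptyset$, and let $\mathcal R$ be a compact set with $\mathcal F\subseteq\mathcal R\subseteq\Plin$. The initial relaxations of~\cite{sds} are of this kind. At iteration $i=1,2,\dots$, the algorithm finds a minimizer $X^{(i)}$ of $\ip{C}{\cdot}$ over $\mathcal R$ subject to all earlier cuts. It stops if $\lambda_1(X^{(i)})>-\varepsilon$. Otherwise it adds the cut $\ip{S^{(i)}}{\cdot}\ge0$, where $S^{(i)}$ is the separator of Theorem~\ref{thm:main} at $X^{(i)}$. Fix any norm $\|\cdot\|$ on $\Sn$, with dual norm $\|\cdot\|^\circ$, and set
\[
\rho:=\max_{X\in\mathcal R}\|X\|,\qquad
L:=\sup_{S\in\Snp\cap\ball}\|S\|^\circ,\qquad
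d:=\frac{n(n+1)}2 .
\]
Here $0<L<\infty$, since $\Snp\cap\ball$ is bounded and contains a nonzero matrix.

\begin{corollary}[Termination and convergence]
If $\varepsilon>0$, the algorithm stops within $1+\bigl(1+2\rho L\phi(e_1)/\varepsilon\bigr)^d$ iterations. If $\varepsilon=0$, then either it stops at a solution of~\eqref{eq:sdp}, or every limit point of its iterates solves~\eqref{eq:sdp}.
\end{corollary}

\begin{proof}
For $i<j$, the iterate $X^{(j)}$ satisfies the $i$th cut. With Theorem~\ref{thm:main} and $\phi^\circ(y)\ge y_1/\phi(e_1)$, this gives
\begin{equation}\label{eq:gap}
\frac{-\lambda_1(X^{(i)})}{\phi(e_1)}\le-\ip{S^{(i)}}{X^{(i)}}\le\ip{S^{(i)}}{X^{(j)}-X^{(i)}}\le L\,\|X^{(j)}-X^{(i)}\|.
\end{equation}

Let $\varepsilon>0$ and $\delta:=\varepsilon/(2L\phi(e_1))$. By~\eqref{eq:gap}, the open balls of radius $\delta$ around the iterates that fail the stopping test are disjoint. They lie in a ball of radius $\rho+\delta$, so by comparing volumes there are at most $(1+\rho/\delta)^d$ of them.

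Let $\varepsilon=0$, and let $\bar X$ be the returned point or a limit point. A returned point is PSD by the stopping test. A limit point is PSD by~\eqref{eq:gap}, applied to consecutive terms of a subsequence converging to it. Since $\bar X\in\mathcal R$, we get $\bar X\in\mathcal F$. Each iterate minimizes $\ip{C}{\cdot}$ over a superset of $\mathcal F$, so $\ip{C}{\bar X}\le\ip{C}{X}$ for all $X\in\mathcal F$.
\end{proof}

\section{Conclusions}
The inequality $\ip{A}{B}\ge0$ for PSD matrices, which makes spectral-gauge cuts valid, also proves that they are optimal. One application removes the positive part of the iterate, and each further application lowers a rank. The closed-form oracle of~\cite{sds} thus follows, for every symmetric gauge, from the spectral theorem and one short induction.

\end{document}
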